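# Test-Time Regret in Meta Reinforcement Learning with Exponentially Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In test-time regret minimization, an agent knows a set of $M$ Markov decision processes and plays $H$ episodes of length $T$ in an unknown member of the set. For $\lambda$-separated and reachable tasks, Mutti & Tamar (2024) give regret bounds between linear and quadratic in $M$, and they single out exponentially large task sets as an important case that these bounds do not serve. We determine the minimax regret in that case. With $S$ states, $A$ actions, $SA\le M\le e^{S^2A}$, and at least polynomially many episodes, it is

$$\frac{T}{\lambda^2}\Big(SA\log H+SA\min\big\{\log M,\sqrt{S\log H}\big\}+\lambda S\sqrt{A\log M}+\log M\Big)$$

up to factors polylogarithmic in $SAT/\lambda$, which depend on neither $M$ nor $H$. As the task set grows, the regret first scales with $\log M$, then stalls at order $S^{3/2}A$, then scales with $\sqrt{\log M}$, and finally scales with $\log M$ again. We prove a lower bound for each of the four terms and give one algorithm that attains them all.

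## 1. Introduction

Meta Reinforcement Learning (meta RL) spends a training phase on a family of tasks in order to learn faster on a test task from the same family. To isolate what training can achieve, Mutti & Tamar (2024) assume that it recovers the $M$ tasks exactly, and they study the regret on the test task.

Their main assumption is that any two tasks differ by $\lambda$ at some state-action pair. Building on Chen et al. (2022), they obtain a regret that is polylogarithmic in $H$ and quadratic in $M$, and they state a lower bound that is linear in $M$. They conclude that separation is too weak for task sets that are exponentially larger than a single task, and they turn to stronger assumptions.

Their hard instance, however, has $2M+3$ states. It leaves open what happens when tasks outnumber state-action pairs.

> *How does the test-time regret under separation grow with the number of tasks, once the size of the tasks is fixed?*

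Two estimates come to mind. A transition distribution can be learned from about $S/\lambda^2$ samples, or selected among $M$ candidates from about $\log M/\lambda^2$ samples. This suggests the rate $TSA\min\{S,\log M\}/\lambda^2$. We show that this guess can be off by a factor $\sqrt S$, and that the true rate has the four regimes of Table 1.

| Size of the task set | Minimax regret | Source of the cost |
|---|---|---|
| $\log(SA)\le\log M\le\sqrt S$ | $TSA\log M/\lambda^2$ | Ruling out a list of candidates at each pair |
| $\sqrt S\le\log M\le SA/\lambda^2$ | $TS^{3/2}A/\lambda^2$ | Testing a known distribution at each pair |
| $SA/\lambda^2\le\log M\le\lambda^2S^2A$ | $TS\sqrt{A\log M}/\lambda$ | Finding revealing pairs among decoys |
| $\lambda^2S^2A\le\log M\le S^2A$ | $T\log M/\lambda^2$ | Reading the index of the task |

*Table 1. The rates given by Theorems 4.1 and 5.1 for $\lambda\ge S^{-1/4}$, omitting logarithms of $S,A,T,H$. For smaller $\lambda$, the third row disappears and the second extends to $\log M=S^{3/2}A$.*

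**Contributions.**

- We prove a *lower bound* with four terms that holds for every algorithm (Section 4). The $\sqrt{\log M}$ term comes from a construction in which uninformative pairs imitate the revealing ones.
- We prove a matching *upper bound* under separation and reachability alone (Section 5). It includes the cost of learning how to reach the states, which depends on $T$ only logarithmically when counted in episodes.

All proofs are in Appendix A.

## 2. Problem Formulation

**Notation.** Logarithms are natural, and $\lesssim$ hides absolute constants. For distributions $p,q$, let $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\mathsf h(p,q)=\sum_s(\sqrt{p(s)}-\sqrt{q(s)})^2$. Recall that $\sqrt{\mathsf h}$ is a metric, that $\mathsf h$ is convex, and that $\mathrm{TV}^2\le\mathsf h\le\min\{2,\mathrm{KL}\}$.

### 2.1. Tasks

We use the model of Mutti & Tamar (2024). A task $\mathcal M_i$, $i\in[M]$, is a time-homogeneous Markov Decision Process (MDP) with rewards in $[0,1]$. The tasks share $S$ states, $A$ actions, an initial state, and the horizon $T$. For a pair $x=(s,a)$, the *row* $p_{i,x}$ is the next-state distribution in task $i$. We write $P_i^\pi$ for the law of a trajectory of policy $\pi$, $V_i(\pi)$ for its value, and $V_i^*$ for the optimal value.

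**Assumption 1 (Separation).** For all $i\ne j$, $\max_x\|p_{i,x}-p_{j,x}\|_1\ge\lambda$.

**Assumption 2 (Reachability).** In each task, each state has expected hitting time at most $T/2$ under some policy.

By Markov's inequality, for every $i$ and $x$ there is a policy $\pi_{i,x}$ that observes a transition from $x$ in task $i$ with probability at least $1/2$. The upper bound uses only this consequence of Assumption 2. In our hard instances, every state can be reached surely within $T/2$ steps.

### 2.2. Test-Time Regret Minimization

An algorithm $\mathbb A$ knows all the tasks, but not which one it faces. Before episode $h$ it chooses a non-stationary Markov policy $\pi_h$ from the past observations. Its regret is

$$R_H(\mathcal M_i,\mathbb A)=\mathbb E\Big[\sum_{h=1}^H\big(V_i^*-V_i(\pi_h)\big)\Big].$$

The *minimax test-time regret* is $R^*=\sup_{\mathcal M}\inf_{\mathbb A}\max_iR_H(\mathcal M_i,\mathbb A)$. The supremum is over task sets that satisfy Assumptions 1 and 2 and have at most $M$ tasks, $S$ states and $A$ actions.

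We abbreviate $n=SA$, $\ell=\log M$, $L=\log H$, and

$$\Psi_1=\frac{nL}{\lambda^2},\qquad\Psi_2=\frac{n\min\{\ell,\sqrt{SL}\}}{\lambda^2},\qquad\Psi_3=\frac{\sqrt{nS\ell}}{\lambda},\qquad\Psi_4=\frac{\ell}{\lambda^2}.$$

For $\lambda\le1$, a volume argument in the norm $\max_x\|\cdot\|_1$ shows that a separated set has at most $(3/\lambda)^{nS}$ tasks. Thus the range $\ell\le nS$ reaches the largest possible sets, up to a factor $\log(3/\lambda)$ in $\ell$.

## 3. Previous Rates under Separation

Under Assumptions 1 and 2, Mutti & Tamar (2024, Theorem 3.1) adapt the pairwise elimination of Chen et al. (2022) and obtain regret

$$O\big(TM^2\log(MH)\log^2(SMH/\lambda)/\lambda^4\big).$$

Their Theorem 4.1 states a lower bound of order $TM\log(H)/\lambda$ for bounded $H$, through an instance with $M<SA$.

For the related problem of identifying the task, Nguyen & Mehta (2023) prove that $\Omega(SA/\lambda^2)$ samples are needed for a set of $SA/12$ tasks. Their algorithm takes order $S/\lambda^2$ samples per pair. Even when navigation is free, these two bounds are a factor $S$ apart. We show where the answer lies in this gap for every $M\ge SA$.

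## 4. A Lower Bound for Large Sets of Tasks

**Theorem 4.1 (Lower bound).** *There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $A\ge2$, $T\ge4\log_2S$, $0<\lambda\le1/40$, $SA\le M\le e^{S^2A}$, and $H\ge(SAT/\lambda)^5$. Then*

$$R^*\ \ge\ c\,T\Big(\Psi_1+\Psi_2+\frac{\Psi_3}{\log^3S}+\Psi_4\Big).$$

To read the result, take $\lambda$ constant and $H$ polynomial in $SAT$. A set of $e^{\sqrt S}$ tasks already forces regret $TS^{3/2}A$. A set of $e^{S^{3/2}A}$ tasks forces $TS^{7/4}A$, up to logarithms. The latter is polynomially larger than the cost of verifying a correct guess ($\Psi_1+\Psi_2$) plus the cost of reading the index of the task ($\Psi_4$).

### 4.1. Proof Sketch

We first reduce regret minimization to a query problem. An episode either samples one row, at a cost of order $T$, or guesses a binary label of the task. Wrong guesses cost too much over $H$ episodes, yet they reveal almost nothing. Placing a costly informative region next to a barely informative decision follows Nguyen & Mehta (2023) and Mutti & Tamar (2024).

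For $\Psi_1$ and $\Psi_2$, the label says whether all rows are uniform or one is perturbed. The perturbations form a short random list that imitates the mixture of Paninski (2008).

For $\Psi_3$, we divide the rows into about $\ell/S$ groups of $g\approx nS/\ell$ rows. One row in each group, the *key*, is revealing and determines the whole group. The other rows are *decoys*. They have a few heavy entries, chosen so that $m$ samples cannot tell a decoy from a key.

A decoy can be described with about $\lambda^2m^2/S$ bits, and a key carries about $S$ bits. A key can therefore index $g$ decoys as long as $m\lesssim S/(\lambda\sqrt g)$. The label depends on all the keys, so the agent must spend about $m$ samples on a constant fraction of the rows. This gives $nm\approx\sqrt{nS\ell}/\lambda$. The same construction without decoys gives $\Psi_4$.

## 5. A Matching Upper Bound under Separation

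We now show that Theorem 4.1 cannot be improved beyond logarithms. The algorithm finds a candidate with constant confidence and then verifies it with high confidence. Let

$$w=\min\{\ell,\sqrt S\},\qquad\Psi_0=nw/\lambda^2+\Psi_3+\Psi_4,\qquad\Lambda=\lceil C_1\log(SAT/\lambda)\rceil,$$

$$H_0=\lceil C_2\Lambda^3\Psi_0\rceil,\qquad m_{\rm v}=\lceil C_3(\Psi_1+\Psi_2)/n\rceil,$$

for suitable absolute constants $C_1,C_2,C_3$.

**Algorithm 1: Guess-Verify-then-Commit**

1. Obtain a candidate $i$ from Algorithm 2, using fresh data.
2. For each pair $x$, play $\pi_{i,x}$ for $4m_{\rm v}$ episodes. Test whether the first $m_{\rm v}$ transitions from $x$ in these episodes come from $p_{i,x}$.
3. If some pair gave too few transitions or failed its test, return to step 1.
4. Play an optimal policy of task $i$ until the end.

The guess is built from *certificates*. We cut the successive transitions from each pair $x$ into blocks $j=0,1,\dots$ of length $(2\Lambda+2)2^j$. A completed block yields a center $q_{x,j}$ and two radii, which assert that the true row $p_x$ satisfies

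$$\mathsf h(p_x,q_{x,j})\le U_{x,j},\qquad\|p_x-q_{x,j}\|_1^2\le V_{x,j}.$$

Appendix A.2 gives the construction. Let $\mathcal D$ be the set of tasks that satisfy all the assertions made so far.

**Algorithm 2: Guess**

1. *Navigate.* While there are $i,i'\in\mathcal D$ and a policy $\pi$ with $\mathrm{TV}(P_i^\pi,P_{i'}^\pi)>1/4$, play $\pi$ for one episode.
2. *Refine.* Fix $i_0\in\mathcal D$. For each $x$, play $\pi_{i_0,x}$ until some certificate of $x$ has $V_{x,j}<\lambda^2/4$.
3. Return a member of $\mathcal D$.

If $\mathcal D$ becomes empty or $H_0$ episodes have been used, Algorithm 2 stops and returns an arbitrary task.

For large task sets, the centers are Bayesian predictions. Their errors sum to $O(\ell)$ over *all* rows together. The radii adapt to the unknown error of each center, so a well-predicted row is dismissed after about $\sqrt S/\lambda^2$ samples.

**Theorem 5.1 (Upper bound).** *Let $S,A,M,H\ge2$ and $0<\lambda\le1$. For every task set satisfying Assumptions 1 and 2 and every test task, Algorithm 1 has*

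$$R_H(\mathcal M_i,\mathbb A)\ \lesssim\ T\big(\Psi_1+\Psi_2+\Psi_0\log^3(SAT/\lambda)\big).$$

Since $\Psi_0\lesssim\Psi_2+\Psi_3+\Psi_4$, the two theorems match within a factor $O(\log^6(SAT/\lambda))$ throughout the range of Theorem 4.1. In particular, no lower bound that is linear in $M$ can hold for exponentially large sets. For constant $\lambda$ and polynomial $H$, enlarging the set from $e^{\sqrt S}$ to $e^{SA}$ tasks changes the minimax regret by logarithmic factors only.

## 6. Related Works

Besides the papers in Section 3, Brunskill & Li (2013) and Tirinzoni et al. (2020) use task identification for transfer among finitely many MDPs. For separated bandits, Mutti et al. (2025) obtain regret $O(\lambda^{-2}C_\lambda\log^2(MH))$, where $C_\lambda$ is a classification coefficient of the task set. That result treats $\log M$ as a lower-order factor, whereas here it is the main parameter. We are not aware of an earlier regret bound that shows either the plateau or the square-root regime.

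Our tools come largely from distribution testing. The decoys use moment matching, as in Wu & Yang (2016) and in the tolerant testing lower bounds of Canonne et al. (2022). The certificates combine an $\ell_2$ statistic (Chan et al., 2014) with sample-dependent weights (Diakonikolas & Kane, 2016). Daskalakis et al. (2018) study related tests in Hellinger distance. Verification uses the tester of Diakonikolas et al. (2018), who also prove its optimality for a single distribution.

Approximating a mixture by a random list is soft covering (Wyner, 1975), and the bound on cumulative prediction error is classical (Yang & Barron, 1999). Guessing before verifying is standard in active hypothesis testing (Naghshvar & Javidi, 2013). Doubling visit counts to avoid polynomial factors in the horizon appears in Zhang et al. (2021).

## 7. Conclusion

We determined the test-time regret under separation for task sets with at least $SA$ members, up to logarithms of $SAT/\lambda$. Perfect training saves a factor of up to $\sqrt S$ over estimating each row separately, even with $e^{SA}$ tasks.

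The results are statistical: Algorithm 2 enumerates the tasks and searches over policies, and no constant was optimized. The remaining logarithms, and the regret for fewer than $(SAT/\lambda)^5$ episodes, are not settled here.

## A. Missing Proofs

### A.1. Proof of Theorem 4.1

Let $d$ be the power of two in $(S/32,S/16]$, and let $u$ be uniform on $[2d]$. Set

$$n'=dA\in(n/32,n/16],\qquad\gamma=20\lambda\le\tfrac12,\qquad\delta=H^{-1/40}.$$

By taking $S_0$ large, we may assume that $d$ and $L$ exceed any fixed constant.

A *query problem* is a set $\Theta$ of at most $M$ vectors $\theta=(\theta_x)_{x\in[n']}$ of distributions on $[2d]$, each with a label $b(\theta)\in\{0,1\}$. Any two vectors must differ by at least $\lambda$ in $\ell_1$ at some row. A query to $x$ returns a fresh sample from $\theta_x$.

An algorithm *solves the problem with budget $N$* if it makes at most $N$ queries and, for every $\theta$, it outputs the right label with probability at least $0.95$ and the wrong label with probability at most $\delta$. It may abstain.

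**Lemma A.1.** *If some query problem cannot be solved with budget $N$, then $R^*\ge\min\{10^{-6}TN,\ H^{0.44}\}$.*

*Proof.* **Hard instance.** Take a complete binary tree with $4d$ leaves and depth $D=\log_2(4d)$, rooted at the initial state. Action 1 moves left and the other actions move right. Add a state *wait*, which always leads to an absorbing state *goal*. The reward is 1 at *goal* and 0 elsewhere. Let $\varepsilon=H^{-1/2}$. In the task for $\theta$, the leaves behave as follows.

- There are $2d$ absorbing *outcome* leaves, identified with $[2d]$.
- There are $d$ *probe* leaves. Their $n'$ state-action pairs have the rows $\theta_x$.
- There is one *decision* leaf, where action 1 guesses label 0 and the other actions guess label 1. A right guess leads to *goal* with probability $\frac12+\varepsilon$, and a wrong guess with probability $\frac12-\varepsilon$. Otherwise the next state is *wait*.
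- The remaining leaves lead to *wait*.

There are $8d+1\le S$ states, and each can be reached surely by step $D+3\le T/2$. Both assumptions hold.

A right guess is optimal and has value $T-D-2+\frac12+\varepsilon\ge T/2$. Every other choice of leaf and action loses at least $2\varepsilon$, and a probe loses at least $T/2$.

**Reduction.** Suppose an algorithm has regret below the claimed bound on every task. By Markov's inequality,

$$\mathbb P(\text{more than }N\text{ probes})\le2\cdot10^{-6},\qquad\mathbb P(\text{at most }H/2\text{ right guesses})\le H^{-0.06}.$$

Let $\mathbb P_0$ be the law of the run when the decision leaf uses a fair coin. Each decision multiplies the second moment of $d\mathbb P_0/d\mathbb P$ by $1/(1-4\varepsilon^2)\le1+5/H$. Hence Cauchy–Schwarz gives $\mathbb P_0(E)\le e^{5/2}\sqrt{\mathbb P(E)}$ for every event $E$. Under $\mathbb P_0$, the two events above have probabilities at most $0.02$ and $\delta\le0.03$.

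The run under $\mathbb P_0$ can be simulated with one query per probe. Abstain if it needs more than $N$ queries. Otherwise output the label guessed in more than $H/2$ episodes, and abstain if there is none. This solves the problem with budget $N$, a contradiction. ∎

For a prior $\nu$ on distributions, let $\nu^{(m)}=\mathbb E_{p\sim\nu}\,p^{\otimes m}$. Call $\nu$ *spread* if $\nu\{p:\|p-p'\|_1<\lambda\}\le2e^{-d/50}$ for every distribution $p'$.

**Lemma A.2.**

*(a) Let $P_1,\dots,P_Q$ be i.i.d. random distributions on a finite set $\mathcal Y$. Then*

$$\mathbb E\,\mathrm{TV}\Big(\frac1Q\sum_iP_i,\ \mathbb EP_1\Big)\le\frac12\sqrt{|\mathcal Y|\,\mathbb E\|P_1\|_2^2/Q}.$$

*(b) Let $W\in[\frac12,\infty)^{2d}$ have independent pairs $(W_{2i-1},W_{2i})$. Suppose that every pair takes each of the values $(1+\gamma,1-\gamma)$ and $(1-\gamma,1+\gamma)$ with probability at least $1/5$, and that $\mathbb P(\|W\|_1\le4d)\ge1/2$. Then the law of $W/\|W\|_1$ given $\|W\|_1\le4d$ is spread.*

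*Proof.* (a) The expected absolute error at $y$ is at most $\sqrt{\mathbb EP_1(y)^2/Q}$. Sum over $y$ and apply Cauchy–Schwarz.

(b) Call pair $i$ opposed if $W_{2i-1}-W_{2i}$ equals $-2\gamma$ when $p'_{2i-1}\ge p'_{2i}$, and $+2\gamma$ otherwise. By Hoeffding's inequality, at least $d/10$ pairs are opposed, except with probability $e^{-d/50}$. If $\|W\|_1\le4d$, each opposed pair contributes at least $\gamma/(2d)$ to the distance from $p'$, for a total of $\gamma/20=\lambda$. Conditioning at most doubles the failure probability. ∎

For $z\in\{\pm1\}^d$, let $p_z(2i-1)=(1+\gamma z_i)/(2d)$ and $p_z(2i)=(1-\gamma z_i)/(2d)$. Let $\nu_\pm$ be the law of $p_z$ for uniform $z$. This prior is spread, $\|p_z-u\|_1=\gamma$, and $2d\|p_z\|_2^2=1+\gamma^2$.

#### One perturbed row: the terms $\Psi_1$ and $\Psi_2$

Let $Z$ index a $\lambda$-separated family of distributions $p_z$. Define $\Theta_Z$ as follows. The vector with all rows equal to $u$ has label 0. The vectors obtained from it by replacing one row with some $p_z$, $z\in Z$, have label 1. These $1+n'|Z|$ vectors are separated.

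Suppose $\Theta_Z$ is solved with budget $n'm/4$. Under the all-uniform vector, some row $x$ receives at most $m/4$ queries in expectation. We build a test on $m$ samples. It runs the algorithm, uses the samples for row $x$, and simulates $u$ at the other rows. It accepts if the algorithm outputs 0 without asking for more than $m$ samples of $x$.

This test accepts with probability at least $0.7$ under $u^{\otimes m}$, and at most $\delta$ under each $p_z^{\otimes m}$, $z\in Z$. By data processing, every law $P$ under which it accepts with probability at most $2\delta$ satisfies

$$\mathrm{KL}(u^{\otimes m}\|P)\ge\tfrac12\log\tfrac1{2\delta}-\log2>L/100.\tag{1}$$

**The term $\Psi_1$.** Take $|Z|=1$ and $m=\lfloor L/(100\gamma^2)\rfloor$. There are $1+n'\le M$ vectors, and

$$\mathrm{KL}(u^{\otimes m}\|p_z^{\otimes m})=-\tfrac m2\log(1-\gamma^2)\le m\gamma^2\le L/100.$$

This contradicts (1). So the budget $n'm/4\gtrsim\Psi_1$ is insufficient.

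**The term $\Psi_2$.** Let $v=\min\{\ell,\sqrt{SL}\}$. We may assume $v>10^4L$, since otherwise $\Psi_2\lesssim\Psi_1$. Then $v^2\le SL$ gives $v\le S/10^4\le d/300$.

Take $m=\lfloor v/(100\gamma^2)\rfloor$, and let $Z$ consist of $\lceil e^{v/2}\rceil$ independent uniform sign vectors. Separation fails with probability at most $|Z|^2e^{-d/50}\le1/4$. By Lemma A.2(a), the average of $p_z^{\otimes m}$ over $Z$ has expected TV distance at most $\frac12\sqrt{e^{v/100-v/2}}\le\delta/4$ from $\nu_\pm^{(m)}$. Hence we can fix a separated $Z$ for which this distance is at most $\delta$.

The problem has at most $ne^{v/2}\le e^{L+\ell/2}\le M$ vectors. If it is solved with budget $n'm/4$, then (1) applies to $P=\nu_\pm^{(m)}$. We now bound this divergence from above.

Let $\alpha=\operatorname{artanh}\gamma\le1.1\gamma$, so that $1\pm\gamma=e^{\pm\alpha}/\cosh\alpha$. Let $N_i$ and $\sigma_i$ be the sum and the difference of the counts of the symbols $2i-1$ and $2i$. Then

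$$\mathrm{KL}(u^{\otimes m}\|\nu_\pm^{(m)})=\sum_{i=1}^d\mathbb E_u\big[N_i\log\cosh\alpha-\log\cosh(\alpha\sigma_i)\big].$$

Given $N_i=r$, the variable $\sigma_i$ is a sum of $r$ independent signs. The bracket vanishes for $r\le1$. For $r\ge2$, use $y^2/2-y^4/12\le\log\cosh y\le y^2/2$ and $\mathbb E\sigma_i^4\le3r^2$. They bound the conditional mean of the bracket by $\alpha^4r^2/4\le\alpha^4r(r-1)/2$.

Since $\sum_i\mathbb EN_i(N_i-1)\le m^2/d$, the divergence is at most

$$\gamma^4m^2/d\le SL/(10^4d)<L/100.$$

This contradicts (1). So the budget $n'm/4\gtrsim\Psi_2$ is insufficient.

#### Keys and decoys: the terms $\Psi_3$ and $\Psi_4$

We may assume $\ell\ge64n$. Otherwise $\Psi_4\lesssim\Psi_1$, and $\Psi_3\le n\min\{8\sqrt S,\sqrt\ell\}/\lambda\lesssim\Psi_2$.

**Lemma A.3.** *Let $g,k,m$ be positive integers with $gk\le n'$ and $kS\le\ell$. Let $\nu_0,\nu_1$ be finitely supported priors, with $\nu_1$ spread, such that*

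1. $\mathrm{TV}(\nu_0^{(m)},\nu_1^{(m)})\le1/50$;
2. $g\,|\mathrm{supp}\,\nu_0|^{g-1}\max_{p\in\mathrm{supp}\,\nu_1}(2d\|p\|_2^2)^m\le e^{d/400}$.

*Then some query problem cannot be solved with budget $kgm/40$.*

*Proof.* **One group.** Generate a group of $g$ rows as follows. Choose $J$ uniformly in $[g]$, draw the key $\theta_J\sim\nu_1$, and draw the other rows independently from $\nu_0$. The *view* of the group is

$$Y=\big(J,\ (\theta_x)_{x\ne J},\ m\text{ samples from }\theta_J\big).$$

Let $\bar P$ be the law of $Y$ in this experiment.

Draw two lists $\Omega_0,\Omega_1$, each of $Q=\lfloor e^{d/200}\rfloor$ independent groups. The key of one group is spread and independent of every other group. So the $2Q$ groups are pairwise separated, except with probability $4e^{-d/100}$.

The view takes at most $g|\mathrm{supp}\,\nu_0|^{g-1}(2d)^m$ values. By Lemma A.2(a) and condition 2, the law of the view of a uniform member of $\Omega_b$ has expected TV distance at most $\frac12\sqrt{e^{d/400}/Q}$ from $\bar P$. This tends to zero as $d$ grows. Fix separated lists for which both distances are at most $1/100$.

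Now let $b$ be a uniform bit, and let the group be uniform in $\Omega_b$. We claim that no algorithm with at most $gm/10$ queries finds $b$ with probability above $0.6$.

Given $Y$, we can simulate the algorithm exactly until it asks for sample number $m+1$ of row $J$. Call this event an overflow. The success probability is at most the probability that the simulation outputs $b$ or overflows. Replacing both laws of the view by $\bar P$ bounds this by

$$\tfrac1{100}+\tfrac12+\tfrac12\bar P(\text{overflow}).$$

Under $\bar P$, the $m$ samples have law $\nu_1^{(m)}$ and are independent of the rest of the view. Replacing this law by $\nu_0^{(m)}$ changes the overflow probability by at most $1/50$. After the replacement, the algorithm faces $g$ i.i.d. rows, and $J$ is independent of its run. The overflow probability is then at most $1/10$ by Markov's inequality. The success probability is therefore at most $0.57$, which proves the claim.

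**Many groups.** Fill $k$ disjoint groups of rows with arbitrary members of $\Omega_0\cup\Omega_1$, and set the unused rows to $u$. The label is the sum modulo 2 of the $k$ list indices. The resulting $(2Q)^k\le e^{kS}\le M$ vectors are separated.

Suppose this problem is solved with budget $kgm/40$. For a uniformly random vector, some fixed group receives at most $gm/40$ queries in expectation. Place an unknown group in that position and generate the other groups ourselves. Stop if the unknown group is about to receive more than $gm/10$ queries, which has probability at most $1/4$. Subtracting the known indices from the output recovers the unknown index with probability at least $0.7$. This contradicts the claim. ∎

**The term $\Psi_4$.** Apply Lemma A.3 with

$$g=1,\qquad\nu_0=\nu_1=\nu_\pm,\qquad m=\lfloor d/(400\gamma^2)\rfloor,\qquad k=\lfloor\ell/(32S)\rfloor.$$

We have $1\le k\le n'$ because $64n\le\ell\le nS$. Condition 1 is trivial, and condition 2 reads $(1+\gamma^2)^m\le e^{d/400}$. So the budget $km/40\gtrsim\Psi_4$ is insufficient.

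**The term $\Psi_3$.** We may assume $\ell\le\lambda^2nS$, since otherwise $\Psi_3\le\Psi_4$. Set

$$g=\Big\lceil\frac{nS}\ell\Big\rceil,\quad k=\Big\lfloor\frac{n'}g\Big\rfloor,\quad K=\lceil2\log d\rceil,\quad m=\Big\lfloor\frac{d}{1000\gamma K^3\sqrt g}\Big\rfloor,\quad B=\frac d{8mK^2}.$$

Then $\lambda^{-2}\le g\le2nS/\ell\le d$, $kS\le\ell$, and $n'/2\le kg\le n'$. Moreover, $m$ tends to infinity with $d$, $m\le d/K^3$, and

$$B\ge125\gamma K\sqrt g\ge1000K.\tag{2}$$

*Matching moments.* Let $l_0,\dots,l_K$ be the Lagrange basis polynomials for the nodes $t_j=Bj^2$, $0\le j\le K$. Put $c_j=(l_j(\gamma)+l_j(-\gamma))/2$. Every polynomial $f$ of degree at most $K$ satisfies

$$\tfrac12\big(f(\gamma)+f(-\gamma)\big)=\sum_{j=0}^Kc_jf(t_j).\tag{3}$$

For $j\ge1$, with products taken over $i\in[K]\setminus\{j\}$,

$$l_j(t)=\frac t{t_j}\prod_i\Big(1-\frac t{t_i}\Big)\prod_i\frac{i^2}{i^2-j^2}.$$

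The last product has absolute value $2(K!)^2/((K-j)!(K+j)!)\le2$. At $t=\gamma$, the odd part of the first product has absolute value at most $\sinh(\sum_i\gamma/t_i)\le2\gamma/B$. Hence $|c_j|\le4\gamma^2/(B^2j^2)$. With (2), this gives

$$\sum_{j\ge1}|c_j|\le\frac{7\gamma^2}{B^2}\le\frac1{1000K^2g},\qquad\sum_{j\ge1}|c_j|t_j\le\frac KB\le\frac1{1000}.\tag{4}$$

Since $\sum_jc_j=1$, we have $c_0>0$. Write $c_j^\pm$ for the positive and negative parts of $c_j$, and $[t]$ for the point mass at $t$. Define probability measures

$$\mu_0\propto\sum_{j\ge0}c_j^+[t_j],\qquad\mu_1\propto\tfrac12[\gamma]+\tfrac12[-\gamma]+\sum_{j\ge1}c_j^-[t_j].$$

By (3), they have the same normalizing constant, which lies in $[1,1.001]$, and the same first $K$ moments.

*The priors.* For $b\in\{0,1\}$, let $W_1-1,\dots,W_{2d}-1$ be i.i.d. from $\mu_b$. Let $\nu_b$ be the law of $W/\|W\|_1$ conditioned on the following event.

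- For $\nu_0$, at most $d/(K^2g)$ entries of $W$ differ from 1.
- For $\nu_1$, $\|W\|_1\le4d$.

By (4) and Markov's inequality, each event fails with probability at most $1/500$. For the second, note that $\|W\|_1$ is at most $3d$ plus the sum of the drawn nodes $t_j$. The prior $\nu_1$ is spread by Lemma A.2(b).

*Condition 1.* Ignore the conditioning for now. Given $W$, draw independent Poisson counts with means $4mW_i/d$. These means are at most $8mBK^2/d=1$, and their first $K$ moments agree for $b=0,1$.

Expanding the Poisson probabilities $e^{-y}y^j/j!$ in powers of $y$ shows that the two laws of one count are within $\ell_1$ distance

$$\sum_{r>K}\frac{2^r}{r!}\le e^{2e-K}\le\frac{e^{2e}}{d^2}.$$

So the laws of the count vectors are within TV distance $e^{2e}/d$.

Given $W$, the total count is Poisson with mean at least $4m$, and it falls below $m$ with probability at most $e^{-m}$. Given $W$ and the total, the counted symbols in random order are i.i.d. from $W/\|W\|_1$. Keeping the first $m$ and restoring the conditioning gives

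$$\mathrm{TV}(\nu_0^{(m)},\nu_1^{(m)})\le e^{2e}/d+2e^{-m}+2/500\le1/50.$$

*Condition 2.* A decoy is specified by the positions and values of its entries that differ from 1. Hence $|\mathrm{supp}\,\nu_0|^g\le(2dK+1)^{d/K^2}\le e^{d/K}$. Also $(2d\|p\|_2^2)^m\le(2d)^m\le e^{d/K}$. The left side of condition 2 is thus at most $de^{2d/K}\le e^{d/400}$.

By Lemma A.3, the following budget is insufficient:

$$\frac{kgm}{40}\gtrsim\frac{nS}{\lambda K^3\sqrt g}\gtrsim\frac{\Psi_3}{\log^3S}.$$

**End of the proof.** Apply Lemma A.1 to the problem with the largest of the budgets above. This budget is of order at least $\Psi_1+\Psi_2+\Psi_3/\log^3S+\Psi_4$. The second term of the minimum in Lemma A.1 does not weaken the bound, because

$$T(\Psi_1+\Psi_2+\Psi_3+\Psi_4)\le4TnSL/\lambda^2\le4H^{0.4}L\lesssim H^{0.44}.\qquad∎$$

### A.2. Proof of Theorem 5.1

We first construct the certificates.

**Lemma A.4.** *Let $q$ be a known distribution and $p$ an unknown distribution on $S$ points, and let $\Delta=m\,\mathsf h(p,q)$. From $(2\Lambda+1)m$ i.i.d. samples of $p$, one can compute $U,V$ such that, with probability at least $1-3Se^{-\Lambda/8}$, we have $\mathsf h(p,q)\le U$, $\|p-q\|_1^2\le V$, and*

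$$mU\lesssim\Lambda\big(\sqrt S+\Delta+\sqrt{S\Delta}\big),\qquad mV\lesssim\Lambda\big(\sqrt S+\Delta+S\Delta/m\big).$$

*Proof.* **Weights.** Put $\bar p=mp$ and $\bar q=mq$, and let $N_s$ be the counts in the first $m$ samples. By Chernoff bounds, except with probability $2Se^{-\Lambda/4}$,

$$\bar p_s/2\le N_s+\Lambda\le2\bar p_s+2\Lambda\quad\text{for all }s.$$

Condition on such counts. For each power of two $\tau\in[S^{-1/2},1]$, define

$$\kappa_s=\bar q_s+\tau(N_s+\Lambda),\qquad D_\tau=\sum_s(\bar p_s-\bar q_s)^2/\kappa_s.$$

We claim that

$$D_\tau\le4\Delta/\tau,\qquad\Delta\le4D_\tau+\tau\Lambda S,\qquad m^2\|p-q\|_1^2\le D_\tau(2m+\tau\Lambda S).\tag{5}$$

Recall that $(y-y')^2/(y+y')$ lies between $(\sqrt y-\sqrt{y'})^2$ and twice that value. The first inequality then follows from $\kappa_s\ge\tau(\bar p_s+\bar q_s)/2$. For the second, a point with $\bar p_s+\bar q_s<\tau\Lambda$ contributes at most $\tau\Lambda$ to $\Delta$, and every other point has $\kappa_s\le4(\bar p_s+\bar q_s)$. The third is Cauchy–Schwarz.

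**Estimating $D_\tau$.** Let $X,X'$ be the count vectors of two fresh batches of $m$ samples. The statistic

$$\hat D=\sum_s(X_s-\bar q_s)(X'_s-\bar q_s)/\kappa_s$$

has mean $D_\tau$ and variance $2v^\top\Gamma v+\operatorname{tr}\Gamma^2$. Here $v_s=(\bar p_s-\bar q_s)/\sqrt{\kappa_s}$, and $\Gamma\preceq\operatorname{diag}(\bar p_s/\kappa_s)$ is the covariance matrix of $(X_s/\sqrt{\kappa_s})_s$. The variance is therefore at most $2D_\tau\sqrt F+F$, where $F=\sum_s(\bar p_s/\kappa_s)^2$.

Put $Z=D_\tau+10^4\sqrt S$. Since $\kappa_s\ge\max\{\bar q_s,\tau\}$,

$$F\le2S+2D_\tau/\tau\le2\sqrt S\,Z\le2Z^2/10^4.$$

So the variance is at most $Z^2/16$, and $|\hat D-D_\tau|\le Z/2$ with probability at least $3/4$.

Take the median of $\Lambda$ independent copies of $\hat D$, add $10^4\sqrt S$, and double the result. Call it $G_\tau$. Except with probability $e^{-\Lambda/8}$, we have $Z\le G_\tau\le3Z$, and hence

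$$D_\tau\le G_\tau\lesssim\Delta/\tau+\sqrt S.$$

The same samples serve for all values of $\tau$. There are at most $S$ such values, and we take a union bound over them.

**Radii.** Set

$$U=\min_\tau\frac{4G_\tau+\tau\Lambda S}m,\qquad V=\min\Big\{4,\ \min_\tau\frac{G_\tau(2m+\tau\Lambda S)}{m^2}\Big\}.$$

Both are valid by (5). To bound $U$, clip $\sqrt{\Delta/S}$ to $[S^{-1/2},1]$ and round it up to a power of two $\tau$. To bound $V$, use $V\le4$ when $m<\sqrt S$. Otherwise, round $\min\{1,m/S\}$ up to a power of two $\tau$. ∎

The next lemma is a stopped form of the usual Hellinger chain rule. It lets us avoid polynomial factors in $T$.

**Lemma A.5.** *Let $P,P'$ be the trajectory laws of one policy under kernels $p,p'$, and let $x_t$ be the pair visited at step $t$. For $0<c\le1$,*

$$\mathrm{TV}(P,P')\le P\Big(\sum_{t<T}\mathsf h(p_{x_t},p'_{x_t})>c\Big)+2\sqrt c.$$

*Proof.* Call the displayed event $E$. Let $P''$ use $p'$ at step $t$ if the sum up to and including step $t$ is at most $c$, and use $p$ otherwise. Let $\mathsf h_t$ be the value of $\mathsf h$ between the transitions of $P$ and $P''$ at step $t$. On every path, $\sum_t\mathsf h_t\le c$.

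Consider the process whose transitions are the normalized geometric means of those of $P$ and $P''$. The affinity $\sum\sqrt{PP''}$ equals the expectation of $\prod_t(1-\mathsf h_t/2)$ under this process. It is therefore at least $1-c/2$, which gives $\mathrm{TV}(P,P'')\le\sqrt c$.

Finally, $P'$ and $P''$ agree outside $E$. So $\mathrm{TV}(P',P'')\le P''(E)\le P(E)+\sqrt c$. ∎

**The certificates of Algorithm 2.** Let $p$ be the true kernel. Consider block $j$ of pair $x$, and put $m=2^j$.

If $\ell>\sqrt S$, maintain a posterior over all $M$ tasks. It starts from the uniform prior and is updated after every transition. Let $q_{x,j}$ be the average of the posterior predictive distributions of the first $m$ transitions of the block. Apply Lemma A.4 to the remaining transitions of the block, which are i.i.d. from $p_x$ given $q_{x,j}$. Put $\Delta_{x,j}=m\,\mathsf h(p_x,q_{x,j})$.

If $\ell\le\sqrt S$, let $q_{x,j}$ maximize the likelihood of the first $m$ transitions among the rows $p_{i,x}$. Put $U_{x,j}=2(\ell+\Lambda)/m$, $V_{x,j}=4U_{x,j}$, and $\Delta_{x,j}=0$. For any row $q$, Markov's inequality applied to the square root of the likelihood ratio gives

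$$\mathbb P(q\text{ is at least as likely as }p_x\text{ on }m\text{ samples})\le e^{-m\mathsf h(p_x,q)/2}.\tag{6}$$

So this certificate fails with probability at most $e^{-\Lambda}$.

In both cases, except with probability $3Se^{-\Lambda/8}$, the certificate is valid and satisfies

$$mU_{x,j}\lesssim\Lambda\big(w+\Delta_{x,j}+\sqrt{S\Delta_{x,j}}\big),\qquad mV_{x,j}\lesssim\Lambda\big(w+\Delta_{x,j}+S\Delta_{x,j}/m\big).\tag{7}$$

**Good event.** No constant hidden by $\lesssim$ in the analysis of Algorithm 2 depends on $C_1$, so we may fix $C_2$ first. Since $\ell\le nS\log(3/\lambda)$, we can then choose $C_1$ such that $H_0T<2^\Lambda$ and $3n\Lambda Se^{-\Lambda/8}\le1/10$. In particular, each pair completes at most $\Lambda$ blocks.

The product of the predictive probabilities of the observed transitions is at least $1/M$ times the product of their true probabilities. Taking logarithms and expectations, the expected sum of the KL errors of all predictions is at most $\ell$. Convexity of $\mathsf h$ and $\mathsf h\le\mathrm{KL}$ then give $\mathbb E\sum_{x,j}\Delta_{x,j}\le\ell$.

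Call a history *good* if all its certificates are valid and satisfy (7), and its completed blocks have $\sum\Delta_{x,j}\le10\ell$. The history stays good throughout Algorithm 2 with probability at least $0.8$. While it is good, $\mathcal D$ contains the true task. We now count the episodes that start from a good history.

**Navigation.** At the start of an episode, let $U_x$ be the radius from the last completed block of $x$, or 1 if there is none. Every $i\in\mathcal D$ satisfies $\mathsf h(p_x,p_{i,x})\le4U_x$.

Under the chosen policy, one of the two tasks in step 1 is at TV distance more than $1/8$ from the truth. By Lemma A.5 with $c=2^{-10}$, the episode satisfies

$$\sum_{t<T}U_{x_t}>2^{-12}$$

with conditional probability at least $1/16$. Call such an episode costly.

At most $n\Lambda$ episodes complete a block. In every other episode, each transition from $x$ belongs to the block that follows the one defining $U_x$. So the total of the weights $U_{x_t}$ over these other episodes is at most

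$$(2\Lambda+2)\Big(n+2\sum_{x,j}2^jU_{x,j}\Big)\lesssim\Lambda^2\big(n\Lambda w+\ell+\sqrt{n\Lambda S\ell}\big)\lesssim\Lambda^3\Psi_0.$$

The sum runs over the certificates issued before the last of these episodes, and we used (7) and Cauchy–Schwarz. There are thus $O(\Lambda^3\Psi_0)$ costly episodes, and $O(\Lambda^3\Psi_0)$ navigation episodes in expectation.

**Refinement.** When navigation ends, the trajectory laws of $i_0$ and of the true task are within TV distance $1/4$ under every policy. So each run of $\pi_{i_0,x}$ gives a transition from $x$ with probability at least $1/4$. Call such a run successful.

Let $j$ be the last block of $x$ completed before its last successful run. There are $O(\Lambda2^j)$ successful runs for $x$, or $O(\Lambda)$ if no such block exists. Refinement of $x$ had not ended at that point, so $V_{x,j}\ge\lambda^2/4$. By (7),

$$2^j\lesssim\frac{\Lambda(w+\Delta_{x,j})}{\lambda^2}+\frac{\sqrt{\Lambda S\Delta_{x,j}}}\lambda.$$

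Summing over the $n$ pairs and applying Cauchy–Schwarz gives $O(\Lambda^2\Psi_0)$ refinement episodes in expectation.

For $C_2$ large, the expected number of episodes that start from a good history is therefore at most $H_0/10$. By Markov's inequality, with probability at least $0.7$ the history stays good and refinement ends within the budget. In that case every $i\in\mathcal D$ satisfies $\|p_{i,x}-p_x\|_1<\lambda$ for all $x$. By separation, Algorithm 2 returns the true task.

**Verification.** We may assume $H\ge n$, since otherwise the regret is at most $Tn\lesssim T\Psi_1$. Let $\beta=1/(4nH)$, so that $\log(1/\beta)\lesssim L$. We need a test on $m_{\rm v}$ samples that accepts when $p_x=p_{i,x}$ and rejects when $\|p_x-p_{i,x}\|_1\ge\lambda$, each with error at most $\beta$.

- If $\ell\le\sqrt{SL}$, accept when $p_{i,x}$ is strictly more likely than every row $p_{i',x}$ at distance at least $\lambda$ from it. By (6), both errors are at most $Me^{-m_{\rm v}\lambda^2/8}$.
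- Otherwise, use Theorem 2 of Diakonikolas et al. (2018). It states that $O\big((\sqrt{S\log(1/\beta)}+\log(1/\beta))/\lambda^2\big)$ samples suffice to distinguish a known distribution on $S$ points from all distributions at TV distance at least $\lambda/2$, with both errors at most $\beta$.

For $C_3$ large, $m_{\rm v}$ samples suffice in both cases.

If the candidate is correct, a given pair yields fewer than $m_{\rm v}$ transitions with probability at most $e^{-m_{\rm v}/2}\le\beta$. So a correct candidate passes with probability at least $1-2n\beta\ge1/2$. A wrong candidate differs from the truth by at least $\lambda$ at some pair, so it passes with probability at most $\beta$.

Each round of steps 1–3 of Algorithm 1 thus commits to the true task with probability at least $1/4$. The expected number of rounds is at most 4, and the probability of committing to a wrong task is at most $4\beta$. An episode costs at most $T$, so

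$$R_H(\mathcal M_i,\mathbb A)\le4T(H_0+4nm_{\rm v})+4\beta TH\lesssim T\big(\Lambda^3\Psi_0+\Psi_1+\Psi_2\big).\qquad∎$$
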